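\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Dbar}{\overline{\mathbb{D}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{Attractive Outputs of Multidimensional Fornasini--Marchesini Systems:\\
Lyapunov Stability and Exact Decay Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear output of the Fornasini--Marchesini recurrence with $m$
directions and $n$ states, driven by arbitrary bounded data on the coordinate
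faces. The output is attractive if it always tends to zero in Pringsheim's
sense; nothing is assumed about the rest of the state. We prove that
attractivity of an output forces its Lyapunov stability, for all systems of a
given size, if and only if $\min(m,n)\le2$. For all $m$ and $n$, the
worst-case size of an attractive output on the region $\min_k\alpha_k\ge N$
either decays exponentially or has exact order $N^{-\sigma}(\log N)^b$, with
$\sigma$ a positive rational and $b$ a nonnegative integer. The first case
occurs exactly when the observed row of the resolvent has no pole on the
closed polydisk. In the second case the output is Lyapunov stable if
$\sigma>1$, and grows at most like $\abs\alpha^{1-\sigma}$, up to logarithms,
if $\sigma\le1$. Every positive rational $\sigma$ occurs, and examples with
three directions attain the growth bound.
\end{abstract}

\section{Introduction}
Suppose that a linear function of the state of an ordinary linear difference
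equation tends to zero along every solution. Then it does not see the modes
that fail to decay, so it is bounded by a multiple of the initial state and
decays exponentially. With several independent indices this reasoning breaks
down. Modes now come in continuous families, and an output can vanish at a
critical mode without vanishing at its neighbors.

For Fornasini--Marchesini (FM) systems \cite{FM} with bounded boundary data
and Pringsheim convergence, Bourget and McMillen proved that attractivity of
the \emph{whole state} implies Lyapunov stability \cite{BMattr}. Together with
their spectral criterion \cite{BMspec}, this gives exponential decay. In two
directions they have also characterized Lyapunov stability by Wiener norms
\cite{BMwiener} and treated vanishing boundary data \cite{BMboundary}. We ask
what remains when only an \emph{output} $y_\alpha=Cx_\alpha$ is known to be
attractive, as in the theory of partial stability \cite{Vorotnikov}. We have
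not found this question in the literature on FM systems.

Our first result is that the implication
\begin{equation}\label{eq:aim}
\text{output attractivity}\quad\Longrightarrow\quad
\text{output Lyapunov stability}
\end{equation}
holds for all systems with $m$ directions and $n$ states exactly when
$\min(m,n)\le2$. The second result replaces exponential decay. In every
dimension, an attractive output which does not decay exponentially has
worst-case decay of exact order $N^{-\sigma}(\log N)^b$ with $\sigma>0$
rational. In particular, logarithmic convergence is impossible. The third
result bounds the failure of \eqref{eq:aim} sharply in terms of $\sigma$.

The difficulty is that the system may be critical or unstable, with no
restriction on its singularities on the unit torus. Rational functions with
such singularities have been studied since Goodman \cite{Goodman}; see
\cite{Knese} for two variables. Estimates for the closely related convolution
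powers are known for scalar symbols in one variable \cite{Thomee}, and in
several variables under nondegeneracy assumptions at the critical points
\cite{RSC}. We need no such assumption. We adapt the stationary set method of
Basu, Guo, Zhang and Zorin-Kranich \cite{BGZZ}, who bound oscillatory integrals
by o-minimality and note that their bound is sharp on average up to a
logarithm. A version with a signed kernel loses no logarithm, and lets us
compare coefficient sums with a nonoscillatory integral. Earlier uses of
subanalytic geometry to obtain power decay of oscillatory integrals include
\cite{CMosc}.

\section{Model and two preliminaries}\label{sec:prelim}
We keep the setting of \cite{BMattr}. Write $\N=\{1,2,\ldots\}$ and
$\N_0=\N\cup\{0\}$, and let $\D$ be the open unit disk. Given
$A_1,\ldots,A_m\in M_n(\C)$ and a row $C\in\C^{1\times n}$, consider
\begin{equation}\label{eq:FM}
x_\alpha=\sum_{k=1}^mA_kx_{\alpha-e_k},\qquad y_\alpha=Cx_\alpha,
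\qquad\alpha\in\N^m.
\end{equation}
The datum $\xi$ is a bounded $\C^n$-valued function on the set $\mathcal H_m$
of points of $\N_0^m$ with exactly one zero coordinate. Columns carry the
maximum norm, rows the $\ell^1$ norm, and matrices the induced norm. Vector
outputs can be treated row by row. Define the \emph{gain} and the
\emph{tail gain} by
\[
g(\alpha)=\sup_{\norm\xi_\infty\le1}\abs{y_\alpha},\qquad
d(N)=\sup_{\min_k\alpha_k\ge N}g(\alpha)\in[0,\infty].
\]

\begin{defn}
The output is \emph{attractive} if $y_\alpha\to0$ as
$\min_k\alpha_k\to\infty$ for every bounded $\xi$. It is
\emph{Lyapunov stable} if $g$ is bounded on $\N^m$.
\end{defn}

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with
positive constants. These may depend on the system, and asymptotic statements
refer to large values of the variable.

Put $A(z)=\sum_kz_kA_k$ and $F(z)=(I-A(z))^{-1}=\sum_\beta W_\beta z^\beta$.
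The rows $c_\beta=CW_\beta$, taken to be zero outside $\N_0^m$, satisfy
\begin{equation}\label{eq:rec}
c_0=C,\qquad c_\beta=\sum_kc_{\beta-e_k}A_k\quad(\beta\ne0).
\end{equation}
Let $B(\alpha)=\{\beta\in\N_0^m:\beta_j<\alpha_j\text{ for all }j\}$ and
$R_k(\alpha)=\{\beta\in B(\alpha):\beta_k=\alpha_k-1\}$. The word-sum formula
of \cite{BMspec,BMattr} reads
$y_\alpha=\sum_k\sum_{\beta\in R_k(\alpha)}c_\beta A_k\xi_{\alpha-\beta-e_k}$.
No boundary point occurs twice in it, so
\begin{equation}\label{eq:gain}
g(\alpha)=\sum_{k=1}^m\sum_{\beta\in R_k(\alpha)}\norm{c_\beta A_k}.
\end{equation}
Introduce the \emph{slice sums}
$s_k(j)=\sum_{\beta_k=j}\norm{c_\beta A_k}\in[0,\infty]$. Letting all
coordinates of $\alpha$ but one tend to infinity gives the first inequality in
\begin{equation}\label{eq:ds}
\max_k\sup_{j\ge N-1}s_k(j)\le d(N)\le m\max_k\sup_{j\ge N-1}s_k(j),
\end{equation}
and the second is immediate. Write $z=(z',z_m)$ and $F_0(z')=F(z',0)$. Then
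\begin{equation}\label{eq:slices}
CF(z)A_m=\sum_{j\ge0}z_m^j\,C\bigl(F_0(z')A_m\bigr)^{j+1}.
\end{equation}
Thus $s_m(j)$ is the norm of $C(F_0A_m)^{j+1}$ in the Wiener algebra $\W$ of
power series in $z'$ with absolutely summable coefficients; compare
\cite[Theorem 3.1]{BMwiener}.

\begin{lem}[Slice criterion]\label{lem:criterion}
The output is attractive if and only if $d(N)\to0$, that is, $s_k(j)\to0$ for
each $k$. An attractive output is Lyapunov stable if and only if every
$s_k(j)$ is finite.
\end{lem}
\begin{proof}
The functional $\xi\mapsto y_\alpha$ is given by an element of
$\ell^1(\mathcal H_m;\C^{1\times n})$ of norm $g(\alpha)$. Attractivity says
that these elements tend weakly to zero along every sequence with
$\min_k\alpha_k\to\infty$. By Schur's theorem, weakly null sequences in
$\ell^1$ are norm null. This proves the first assertion. The second follows
from \eqref{eq:ds} with $N=1$.
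\end{proof}

\begin{lem}[Invisible modes]\label{lem:modes}
If the output is attractive, $z\in\Dbar^m$ and $A(z)v=v$, then $Cv=0$.
\end{lem}
\begin{proof}
By \eqref{eq:rec},
\[
C-\sum_{\beta\in B(\alpha)}c_\beta z^\beta\,(I-A(z))
=\sum_k\sum_{\beta\in R_k(\alpha)}c_\beta A_kz^{\beta+e_k}.
\]
Applying this to $v$ gives $\abs{Cv}\le g(\alpha)\norm v$ for every $\alpha$.
Now use Lemma~\ref{lem:criterion}.
\end{proof}

\section{Outputs of low-dimensional systems}

\begin{lem}[Two directions]\label{lem:m2}
If $m\le2$, every attractive output is Lyapunov stable.
\end{lem}
\begin{proof}
For $m=1$ the slice sums are finite trivially. For $m=2$, \eqref{eq:rec} gives
\[
\norm{c_{(i,j)}}\le s_1(i-1)+\norm{A_2}\,\norm{c_{(i,j-1)}}\qquad(i\ge1).
\]
By induction on $j$, $c_{(i,j)}\to0$ as $i\to\infty$ for each fixed $j$. The
series $\sum_ic_{(i,j)}z_1^i=C(F_0A_2)^jF_0$ is rational in one variable.
Since its coefficients tend to zero, it has no pole on $\Dbar$, and they are
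summable. Hence $s_2(j)<\infty$, and by symmetry $s_1(j)<\infty$.
\end{proof}

\begin{lem}[Two states]\label{lem:n2}
If $n\le2$, every attractive output is Lyapunov stable.
\end{lem}
\begin{proof}
We may assume $C\ne0$ and $m\ge2$. Put $P(z)=\det(I-A(z))$. If $n=1$,
Lemma~\ref{lem:modes} shows that $P$ has no zero on $\Dbar^m$, so the
$c_\beta$ are summable.

Let $n=2$. After a similarity, $C=(0,1)$. Denote the entries of $A(z)$ by
$a_{ij}(z)$. If $a_{21}\equiv0$, the output satisfies a scalar FM recurrence
and we are in the case $n=1$. Assume $a_{21}\not\equiv0$. By
Lemma~\ref{lem:modes},
\begin{equation}\label{eq:zeros}
z\in\Dbar^m,\quad P(z)=0\quad\Longrightarrow\quad a_{11}(z)=1,\quad a_{21}(z)=0.
\end{equation}
These two equations define an empty set or an affine space of codimension
two. The zero set of $P$ has pure codimension one, so it does not meet $\D^m$.

By symmetry it suffices to show that each $s_m(j)$ is finite. This follows
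from \eqref{eq:slices} if $A_m=0$, or if $P_0(z')=P(z',0)$ has no zero on
$\Dbar^{m-1}$. Otherwise let $\zeta\in\Dbar^{m-1}$ be any zero of $P_0$. The
functions $P(r\zeta,\cdot)$, $0\le r<1$, have no zeros in $\D$, so Hurwitz's
theorem gives $P(\zeta,\cdot)\equiv0$. By \eqref{eq:zeros} the first column of
$A_m$ vanishes. Thus $A_m=uC$ for a column $u=(u_1,u_2)^{\mathsf T}\ne0$, and
\[
C(F_0A_m)^{j+1}=H^{j+1}C,\qquad
H=CF_0u=\frac{u_1a_{21}+u_2(1-a_{11})}{P_0}.
\]
Here and below the $a_{ij}$ are evaluated at $z_m=0$; we still have
$a_{21}\not\equiv0$.

By attractivity, $H^J$ and $H^{J+1}$ belong to $\W$ for some $J\ge1$. Let $h$
be the continuous extension of $H^J$ to $\Dbar^{m-1}$. From \eqref{eq:zeros},
\[
H(r\zeta)=\frac{u_2}{1-ra_{22}(\zeta)}\qquad(0\le r<1).
\]
Suppose $u_2=0$, so that $h(\zeta)=0$. Choose $w\in\D^{m-1}$ with
$a_{21}(w)\ne0$. At the point $(1-\tau)\zeta+\tau w$ we have
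$a_{21}=\tau a_{21}(w)$ and $P_0=O(\tau)$. So $\abs H$ stays away from zero as
$\tau\downarrow0$, which is a contradiction. Therefore $u_2\ne0$ and
$h(\zeta)\ne0$.

We have shown that $h$ and $P_0$ have no common zero on $\Dbar^{m-1}$, the
maximal ideal space of $\W$. Hence $f_1H^J+f_2P_0=1$ for some $f_1,f_2\in\W$.
Since $P_0H$ is a polynomial,
\[
H=f_1H^{J+1}+f_2\,(P_0H)\in\W.
\]
All powers of $H$ lie in $\W$, and so all $s_m(j)$ are finite.
\end{proof}

\section{Coordinate slices of rational functions}
In this section \emph{subanalytic} means globally subanalytic. The class
contains the semialgebraic functions and the restrictions of analytic
functions to compact cubes, and is closed under composition. A function is
\emph{constructible} if it is a complex polynomial in finitely many
subanalytic functions and logarithms of positive subanalytic functions. We use
the following results.
\begin{enumerate}
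\item[(F1)] If $f(x,\theta)$ is constructible, and integrable in $\theta$ for
each $x$, then $\int f(x,\theta)\,d\theta$ is constructible
\cite[Theorem 1.3]{CM}; see also \cite{CLR}.
\item[(F2)] If $f(x,u)$ is real and constructible, with $u\in\R$, the number of
times $f(x,\cdot)$ changes monotonicity is bounded independently of $x$. This
follows from the o-minimality of $\R_{\mathrm{an},\exp}$ \cite{DMM}; see
\cite[Proposition 2.8]{BGZZ}.
\item[(F3)] A closed subanalytic subset of an analytic manifold is the image,
under a proper analytic map, of an analytic manifold of the same dimension. A
nonzero analytic function on a connected analytic manifold becomes locally a
monomial times a unit after composition with a suitable proper surjective
analytic map, which is a local isomorphism on a dense open set
\cite[Theorem 0.1 and Corollary 4.9]{BM}.
\end{enumerate}
The next lemma is an application of resolution of singularities of a familiar
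kind. We include a proof because the absolute value of a constructible
function need not be constructible.

\begin{lem}[Growth of constructible integrals]\label{lem:constr}
Let $\Psi$ be constructible on $U=(1,\infty)\times\R^{D-1}$, and let $T$ denote
the first coordinate. Suppose that $V(X)=\int_{U\cap\{T<X\}}\abs\Psi$ is finite
for every $X$. Then either $V(X)$ is bounded by a power of $\log X$, or
$V(X)\asymp X^a(\log X)^b$ for a rational $a>0$ and some $b\in\N_0$.
\end{lem}
\begin{proof}
\emph{Monomial charts.} Let $h=(h_1,\ldots,h_q)$ list the $D$ coordinates,
followed by the subanalytic functions occurring in $\Psi$. The closure of
$h(U)$ in $\mathbb P^1(\R)^q$ is compact and subanalytic of dimension $D$, and
differs from $h(U)$ by a set of smaller dimension. By (F3) it is the image of
a compact manifold of dimension $D$ under an analytic map $(p_1,\ldots,p_q)$.
Discard the components on which $\pi=(p_1,\ldots,p_D)$ has null image. On the
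others $\pi$ is almost everywhere a local diffeomorphism, so $p_i=h_i\circ\pi$
almost everywhere.

Near each point, $p_i$ or $1/p_i$ is a real-valued analytic function. Apply the
second part of (F3) to the product of those of these functions that are not
identically zero. Then cover by finitely many small coordinate cubes, split
them into orthants, and rescale. We obtain finitely many maps
$\pi:(0,1)^D\to\R^D$ whose images cover $U$ up to a null set. Each
$h_i\circ\pi$ agrees almost everywhere either with $0$ or with a Laurent
monomial times a function that is holomorphic and zero-free near $\Dbar^D$.
The maps are subanalytic, so their finite fibers have bounded cardinality.
Consequently
\[
V(X)\asymp\sum_\pi\int_{T\circ\pi<X}\abs{\Psi\circ\pi}\,\abs{\det\pi'}.
\]

Fix a chart, and write its coordinates as $e^{-\ell_i}$ with
$\ell\in(0,\infty)^D$. Then $\log T=\nu\cdot\ell+O(1)$, where $\nu\in\N_0^D$
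because $T>1$. Expanding the holomorphic factors, the integrand with respect
to $d\ell$ is the modulus of a series
\begin{equation}\label{eq:series}
S(\ell)=\sum_{\gamma,\kappa}S_{\gamma\kappa}\,e^{\gamma\cdot\ell}\ell^\kappa,
\qquad\sum\abs{S_{\gamma\kappa}}<\infty.
\end{equation}
Here $\kappa$ ranges over a finite subset of $\N_0^D$, and $\gamma$ over a
subset of $\Z^D$ whose coordinates are bounded above. We keep only the nonzero
terms. It suffices to prove that the finite quantity
\[
v(t)=\int_{\nu\cdot\ell<t}\abs{S(\ell)}\,d\ell
\]
either is bounded by a power of $t$ or has order $e^{at}t^b$, with $a,b$ as in
the statement.

\emph{The exponents.} A nonempty series of the form \eqref{eq:series} is not
identically zero, as one sees by sending one variable at a time to infinity and
taking the leading term. By analyticity it is nonzero almost everywhere.

If $\nu_i=0$, then $\gamma_i<0$ in every term. Otherwise, for almost all values
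of the other variables, $S$ would have a nonintegrable leading term as
$\ell_i\to\infty$, and $v$ would be infinite. So there is a least $a\ge0$ with
$\gamma\le a\nu$ coordinatewise in every term, and it is rational. If $a=0$,
then $v$ is bounded by a power of $t$.

Suppose $a>0$, and put $I(\gamma)=\{i:\gamma_i=a\nu_i\}$. We have $\nu_i>0$ for
$i\in I(\gamma)$, and $\gamma_i\le a\nu_i-\delta$ for $i\notin I(\gamma)$, where
$1/\delta$ is the denominator of $a$. Let $b$ be the largest value of
\[
\abs{I(\gamma)}-1+\sum_{i\in I(\gamma)}\kappa_i
\]
over the terms with $I(\gamma)\ne\emptyset$. Such terms exist because $a$ is
least.

\emph{Upper bound.} With $I=I(\gamma)$,
\[
e^{\gamma\cdot\ell}\ell^\kappa\le
e^{a\nu\cdot\ell}\,\ell^\kappa\prod_{i\notin I}e^{-\delta\ell_i}.
\]
If $I\ne\emptyset$, bound $\ell_i^{\kappa_i}$ by $t^{\kappa_i}$ for $i\in I$ and
integrate $e^{a\nu\cdot\ell}$ in one variable of $I$, which gives $O(e^{at})$.
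The other variables of $I$ range over $(0,t)$, and the remaining integrals
converge. If $I=\emptyset$, use $e^{a\nu\cdot\ell}\le e^{at}$. Only finitely
many pairs $(I,\kappa)$ occur, so $v(t)\lesssim e^{at}t^b$.

\emph{Lower bound.} Fix a term attaining $b$, let $I=I(\gamma)$ for that term,
and split $\ell=(\ell_I,\ell'')$. Collect all terms whose set $I(\gamma)$
contains $I$. For $\ell''$ in a compact set and some fixed $r$,
\[
e^{-a\nu_I\cdot\ell_I}S(\ell)=Q(\ell_I,\ell'')
+O\bigl((1+\abs\ell)^re^{-\delta\min_{i\in I}\ell_i}\bigr).
\]
Here $Q$ is a polynomial in $\ell_I$ with continuous coefficients, of degree
$r_0\ge b-\abs I+1$. Its homogeneous part of degree $r_0$ is nonzero at some
point with positive coordinates. Restrict $\ell''$ to a small cube and $\ell_I$
to a narrow cone around that point. There
$\abs S\gtrsim e^{a\nu_I\cdot\ell_I}\abs{\ell_I}^{r_0}$ for large $\ell_I$. The
part of this region with $t-1<\nu\cdot\ell<t$ has measure of order
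$t^{\abs I-1}$. Hence $v(t)\gtrsim e^{at}t^b$.
\end{proof}

\begin{lem}[Order of slice sums]\label{lem:order}
Let $G=\sum_\beta G_\beta z^\beta$ be a rational function regular at the origin,
and suppose that $s(j)=\sum_{\beta_m=j}\abs{G_\beta}$ tends to zero. Then either
$s(j)=O(j^{-K})$ for every $K$, or
\[
\sup_{j\ge N}s(j)\asymp N^{-\sigma}(\log N)^b
\]
for a rational $\sigma>0$ and some $b\in\N_0$.
\end{lem}
\begin{proof}
The coefficient of each power $z_m^j$ is rational in $z'$. After subtracting
finitely many of these terms, we may assume that $s$ is bounded. The series then
defines a continuous function on $\Dbar^{m-1}\times\D$. It agrees with a
quotient of polynomials on a dense semialgebraic subset, so it is
semialgebraic. Suppose that $s(j)$ is not $O(j^{-K})$ for some $K\in\N$, and fix
this $K$.

\emph{Passage to Fourier integrals.} We use the convention
$\widehat f(x)=\int f(\theta)e^{-ix\cdot\theta}d\theta$. Let $L=K+m+3$, and let
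$\phi$ be the $L$-fold convolution of the indicator of $[-\frac12,\frac12]$. It
is a compactly supported piecewise polynomial of class $C^{L-2}$, with
$\widehat\phi(\lambda)=(2\lambda^{-1}\sin(\lambda/2))^L$. For $T>1$ put
\[
\chi(\theta)=\prod_{k=1}^m(\phi*\mathbf 1_{[-\pi,\pi]})(\theta_k),\qquad
f_T(\theta)=\chi(\theta)\,
G(e^{i\theta_1},\ldots,e^{i\theta_{m-1}},e^{-1/T}e^{i\theta_m}).
\]
The real and imaginary parts of $f_T(\theta)$ are subanalytic in $(T,\theta)$,
and
\[
\widehat f_T(x)=\sum_\beta G_\beta e^{-\beta_m/T}\,\widehat\chi(x-\beta).
\]
Set $I_T(v)=\int_{\R^{m-1}}\abs{\widehat f_T(x',v)}\,dx'$. From now on all
constants are independent of $T$. Since
$\abs{\widehat\chi(x)}\lesssim\prod_k(1+\abs{x_k})^{-L}$,
\begin{equation}\label{eq:Iup}
I_T(v)\lesssim\sum_js(j)e^{-j/T}(1+\abs{v-j})^{-L}.
\end{equation}
Also $\widehat\chi$ vanishes on $\Z^m\setminus\{0\}$, so
$\widehat f_T(\beta)=(2\pi)^mG_\beta e^{-\beta_m/T}$. The function
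$\widehat f_T(\cdot,j)$ is the transform of a function supported in a fixed
cube, and thus equals its convolution with a fixed Schwartz function. Summing
this identity in absolute value over $\Z^{m-1}$ gives
\begin{equation}\label{eq:Ilow}
s(j)e^{-j/T}\lesssim I_T(j).
\end{equation}

\emph{Removal of the oscillation.} Let $\psi=\phi^{(K+m-1)}$. Then
$\psi\in C^2$, $\abs{\widehat\psi(\lambda)}\le\abs\lambda^{K+m-1}$, and
$\widehat\psi$ is integrable and has no zero on $[\frac12,1]$. Define
\[
R(T,x,u)=\int f_T(\theta)\,\psi(u-x\cdot\theta)\,d\theta,\qquad
\Phi(T,x)=\int_\R\abs{\partial_uR(T,x,u)}\,du.
\]
By (F1), $R$ and $\partial_uR$ are constructible. As a function of $u$, $R$ has
compact support and Fourier transform
$\widehat\psi(\lambda)\widehat f_T(\lambda x)$. By (F2), applied to its real and
imaginary parts, its total variation is at most a fixed multiple of its
supremum. Therefore, for every $\lambda\in\R$,
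\begin{equation}\label{eq:sandwich}
\abs{\lambda\widehat\psi(\lambda)\widehat f_T(\lambda x)}\le\Phi(T,x)
\lesssim\sup_u\abs{R(T,x,u)}
\lesssim\int_\R\abs{\widehat\psi(\tau)\widehat f_T(\tau x)}\,d\tau.
\end{equation}
Take $x=(x',T)$ and integrate over $x'$, writing
$M(T)=\int\Phi(T,(x',T))\,dx'$. Note that
\[
\int\abs{\widehat f_T(\lambda x',\lambda T)}\,dx'
=\abs\lambda^{1-m}I_T(\lambda T)\qquad(\lambda\ne0).
\]
The left side of \eqref{eq:sandwich} with $\lambda=j/T$, together with
\eqref{eq:Ilow}, gives
\begin{equation}\label{eq:Mlow}
s(j)\lesssim M(T)\qquad(j\le T\le2j).
\end{equation}
The right side, together with \eqref{eq:Iup}, gives
\begin{equation}\label{eq:Mup}
M(T)\lesssim\int\abs\tau^KI_T(\tau T)\,d\tau\lesssim T^{-K-1}E(T),\qquad
E(T)=\sum_j(1+j)^Ks(j)e^{-j/T}.
\end{equation}

\emph{The order of decay.} The quantity $V(X)=\int_1^XT^KM(T)\,dT$ is finite by
\eqref{eq:Mup}. It has the form required in Lemma~\ref{lem:constr}, with
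$\Psi=T^K\partial_uR(T,(x',T),u)$. By \eqref{eq:Mlow},
$j^{K+1}s(j)\lesssim V(2j)$. The choice of $K$ thus excludes the first
alternative of that lemma. So $V(X)\asymp X^a(\log X)^b$ with $a>0$, and
\begin{equation}\label{eq:supper}
s(j)\lesssim j^{-\sigma}(\log j)^b,\qquad\sigma=K+1-a.
\end{equation}

For the reverse bound, choose $r>1$ with $V(X/r)\le V(X)/2$ for large $X$. Since
$E$ is increasing, \eqref{eq:Mup} yields
\[
X^a(\log X)^b\lesssim\int_{X/r}^XT^KM(T)\,dT\lesssim E(X).
\]
By \eqref{eq:supper}, the $j$th term of $E(X)$ is
$O\bigl((1+j)^{a-1}\log^b(2+j)\,e^{-j/X}\bigr)$. For a sufficiently small fixed
$\varepsilon>0$, the terms with $j<\varepsilon X$ or $j>X/\varepsilon$ therefore
contribute at most half of $E(X)$ when $X$ is large. Among the $O(X)$ remaining
indices, one satisfies $s(j)\gtrsim X^{a-K-1}(\log X)^b$. Taking
$X=N/\varepsilon$ proves that
\[
\sup_{j\ge N}s(j)\gtrsim N^{-\sigma}(\log N)^b.
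\]
As $s(j)\to0$ and $b\ge0$, this forces $\sigma>0$. Then \eqref{eq:supper} gives
the matching upper bound.
\end{proof}

We say that $CF$ has a \emph{pole} at $\zeta$ if the denominator of one of its
entries, written in lowest terms, vanishes at $\zeta$.

\begin{lem}[Poles prevent rapid decay]\label{lem:poles}
If $d(N)=O(N^{-K})$ for every $K$, then $CF$ has no pole on $\Dbar^m$.
\end{lem}
\begin{proof}
Suppose that an irreducible factor $p$ of a reduced denominator vanishes at
$\zeta\in\Dbar^m$. Let $p_0(x)$ be the lowest homogeneous part of $p(\zeta+x)$,
of degree $r\ge1$. After relabeling, $p_0$ depends on $x_m$, and hence $p$
depends on $z_m$.

We claim that $p$ divides the reduced denominator of an entry of $CFA_m$. Let
$l\ge1$ be least such that $w=p^lCF$ has no factor $p$ in its reduced
denominators. Over the fraction field of $\C[z]/(p)$, the row $w$ is nonzero and
$w(I-A(z))=0$. If the claim failed, we would also have $wA_m=0$ over this field.
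Then $p$ would divide $\det(I-A(z',0))$. This is impossible, since that
polynomial is nonzero and independent of $z_m$.

Take such an entry, and subtract finitely many initial terms of its expansion in
powers of $z_m$. Their denominators do not involve $z_m$, so the remainder has
the form $G=Q/(pP_1)$ with polynomials $Q,P_1$ and $p\nmid Q$. By the hypothesis
and \eqref{eq:ds}, we can arrange that all derivatives $\partial_m^KG$, $K\ge0$,
are bounded on $\D^m$. Since $p$ and $Q$ are coprime in $\C(z')[z_m]$, there are
polynomials with $U_1Q+U_2p=\Delta(z')\not\equiv0$. Thus
$\Delta/p=U_1P_1G+U_2$, and $\Delta\,\partial_m^K(1/p)$ is bounded on
$\D^m\setminus\{p=0\}$ for every $K$.

Let $K=\deg\Delta$. As $1/p_0$ is not a polynomial in $x_m$, we can choose $x$
with $\zeta+x\in\D^m$ such that $p_0(x)$, $\partial_m^K(1/p_0)(x)$ and
$\Delta(\zeta'+x')$ are all nonzero. At $\zeta+\tau x\in\D^m$, as
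$\tau\downarrow0$, we have
\[
\abs\Delta\gtrsim\tau^K,\qquad\abs{\partial_m^K(1/p)}\asymp\tau^{-r-K}.
\]
The product is unbounded, a contradiction.
\end{proof}

\section{Main results}\label{sec:main}

\begin{theo}\label{thm:threshold}
Let $m,n\ge1$. The implication \eqref{eq:aim} holds for every system
\eqref{eq:FM} with $m$ directions and $n$ states if and only if
$\min(m,n)\le2$. For arbitrary $m$ and $n$, it holds whenever all $A_k$ are
invertible.
\end{theo}
\begin{proof}
Lemmas~\ref{lem:m2} and~\ref{lem:n2} cover $\min(m,n)\le2$.
Example~\ref{ex:three} below is a counterexample with $m=n=3$. Adjoining zero
matrices, and zero rows and columns, gives one for all $m,n\ge3$.

For the last assertion, let $c^{(j)}(z')$ be the coefficient of $z_m^j$ in $CF$.
Then $c^{(j-1)}A_m=c^{(j)}(I-A(z',0))$ for $j\ge1$. If $s_m(j)<\infty$ and $A_m$
is invertible, the entries of $c^{(j)}$ lie in $\W$, and so $s_m(j-1)<\infty$.
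Descending induction in each direction and Lemma~\ref{lem:criterion} finish the
proof.
\end{proof}

\begin{theo}\label{thm:rate}
Let $m,n\ge1$, and suppose that the output of \eqref{eq:FM} is attractive.
\begin{enumerate}
\item[(a)] If $CF$ has no pole on $\Dbar^m$, the output is Lyapunov stable and
$d(N)\lesssim q^N$ for some $q<1$.
\item[(b)] Otherwise there are a rational $\sigma>0$ and $b\in\N_0$ such that,
for large $N$,
\[
d(N)\asymp N^{-\sigma}(\log N)^b.
\]
\end{enumerate}
\end{theo}
\begin{proof}
In case (a), $CF$ is holomorphic on a larger polydisk. Cauchy's estimates give
$\norm{c_\beta}\lesssim q^{\abs\beta}$ with $q<1$, and \eqref{eq:ds} applies.

In case (b), Lemma~\ref{lem:criterion} allows us to apply Lemma~\ref{lem:order},
in direction $k$, to each entry of $CFA_k$. By \eqref{eq:ds}, $d(N)$ is
comparable to the largest of the resulting $mn$ tail suprema. By
Lemma~\ref{lem:poles} they cannot all decay faster than every power. The largest
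is therefore of the stated order.
\end{proof}

The rate in the interior also controls the output near the boundary.

\begin{theo}\label{thm:growth}
In case (b) of Theorem~\ref{thm:rate}, the output is Lyapunov stable if
$\sigma>1$. If $\sigma\le1$, then with $N=\max_k\alpha_k\ge2$,
\[
g(\alpha)\lesssim
\begin{cases}
(\log N)^{b+1},&\sigma=1,\\
N^{1-\sigma}(\log N)^b,&\sigma<1.
\end{cases}
\]
For every rational $\sigma>0$ there is a system with $m=3$ whose output is
attractive and satisfies
\[
d(N)\asymp N^{-\sigma},\qquad g(N,N,1)\asymp\sum_{j=1}^Nj^{-\sigma}.
\]
The rate $d(N)\asymp N^{-\sigma}$ also occurs with $m=2$.
\end{theo}
\begin{proof}
Choose $J$ such that $s_k(j)<\infty$ for all $k$ and all $j\ge J$. Choose
$0<\eta\le1$ with $\eta\sum_k\norm{A_k}\le\frac12$, and put
\[
\omega(\beta)=\prod_k\eta^{\min(\beta_k,J)},\qquad
\Sigma=\sum_{\beta\in B}\omega(\beta)\norm{c_\beta},\qquad
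B=\{0,\ldots,N-1\}^m.
\]
By \eqref{eq:rec},
\[
\Sigma\le\norm C+\sum_k\sum_{\beta\in B}\omega(\beta+e_k)\norm{c_\beta A_k}.
\]
When $\beta_k<J$ we have $\omega(\beta+e_k)=\eta\,\omega(\beta)$, so these terms
total at most $\Sigma/2$. In the other terms we use $\omega\le1$. Since
$\omega\ge\eta^{mJ}$, we obtain from \eqref{eq:gain}
\[
g(\alpha)\lesssim\sum_{\beta\in B}\norm{c_\beta}
\le2\eta^{-mJ}\Bigl(\norm C+\sum_k\sum_{J\le j<N}s_k(j)\Bigr).
\]
Inserting $s_k(j)\le d(j+1)$ proves the upper bounds. The systems in the last
two assertions are constructed in Example~\ref{ex:family}.
\end{proof}

\begin{cor}[Critical rate]\label{cor:critical}
Every attractive output satisfies $d(N)=O(N^{-\varepsilon})$ and
$g(\alpha)=O(\abs\alpha^{1-\varepsilon})$ for some $\varepsilon>0$. If
$d(N)=o(1/N)$, the output is Lyapunov stable. For $m=3$, the condition
$d(N)=O(1/N)$ is not sufficient.
\end{cor}
\begin{proof}
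Use Theorems~\ref{thm:rate} and~\ref{thm:growth}. In case (b), the condition
$d(N)=o(1/N)$ forces $\sigma>1$, because $b\ge0$.
\end{proof}

\section{Comparison with attractivity of the state}\label{sec:comparison}
If every coordinate of the state is attractive, Lemma~\ref{lem:modes} shows that
$I-A(z)$ is invertible on $\Dbar^m$. We are then in case (a) of
Theorem~\ref{thm:rate}, which recovers the main theorem of \cite{BMattr}. The
proof given there rests on the summability of the word sums of an attractive
subsystem. For outputs this summability can fail, and a third direction can
detect the failure.

\begin{ex}[A difference of averages]\label{ex:three}
Let $m=n=3$, write $x=(u,y,w)^{\mathsf T}$, and take $C=(0,1,0)$ and
\[
u_\alpha=\tfrac12(u_{\alpha-e_1}+u_{\alpha-e_2})+w_{\alpha-e_3},\qquad
y_\alpha=u_{\alpha-e_1}-u_{\alpha-e_2},\qquad w_\alpha=0.
\]
Then $CF=(G,1,z_3G)$ with $G=2(z_1-z_2)/(2-z_1-z_2)$. The only nonzero entries
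of $CFA_1$, $CFA_2$ and $CFA_3$ are, respectively,
\[
\frac G2+1=\frac{2(1-z_2)}{2-z_1-z_2},\qquad
\frac G2-1=\frac{2(z_1-1)}{2-z_1-z_2},\qquad G.
\]
The coefficient of $z_2^j$ in the middle function is $2(z_1-1)(2-z_1)^{-j-1}$.
The Taylor coefficients $\binom{i+j}j2^{-i-j-1}$ of $(2-z_1)^{-j-1}$ are
unimodal in $i$, with a maximum at $i=j$. Hence
\[
s_1(j)=s_2(j)=2\cdot4^{-j}\binom{2j}j\sim\frac2{\sqrt{\pi j}},
\qquad s_3(j)=0\quad(j\ge1),
\]
and the output is attractive. But $\sum_js_2(j)=\infty$, so the coefficients of
$G$ are not summable and $s_3(0)=\infty$. The output is not Lyapunov stable. By
the uniform boundedness principle, a single bounded datum produces an output
that tends to zero in Pringsheim's sense and is unbounded on the layer
$\alpha_3=1$.
\end{ex}

\begin{ex}[All rational exponents]\label{ex:family}
Let $\sigma=\nu/\mu$ with $\mu,\nu\in\N$, and put
\[
\Lambda=(z_1z_2)^\mu-(-4)^{-\mu}(z_1-z_2)^{2\mu},\qquad
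Q=(z_1-z_2)^{2\nu},\qquad G=\frac Q{1-\Lambda}.
\]
We describe the system by a directed graph on the state indices. An edge from
$v$ to $v'$ of weight $\lambda z_k$ contributes $\lambda$ to the $(v',v)$ entry
of $A_k$. Start with vertices $u,y,w$ and an edge from $w$ to $u$ of weight
$z_3$. For each term of $\Lambda$ add a cycle through $u$, and for each term of
$Q$ add a path from $u$ to $y$. Use new intermediate vertices each time, and
weights whose product is the given term. Let $C$ select the coordinate $y$.

The entry of $CF$ at a vertex is the total weight of the walks from that vertex
to $y$. It equals $G$ at $u$ and $z_3G$ at $w$. At any other vertex it is a
monomial in $z_1,z_2$, or such a monomial times $G$. No edge enters $w$. So the
entries of $CFA_1$ and $CFA_2$ have the form $p_1G+p_2$ with
$p_1,p_2\in\C[z_1,z_2]$, while the only nonzero entry of $CFA_3$ is $G$. In
particular $s_3(j)=0$ for $j\ge1$.

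The homogeneous parts of $G$ are $Q\Lambda^p$, of degree $2n_p$ with
$n_p=\mu p+\nu$. Substituting $z_1=e^{i\theta/2}$ and $z_2=e^{-i\theta/2}$ shows
that $\kappa_p(h)=G_{(n_p+h,n_p-h)}$ is the $h$th Fourier coefficient of
\[
\varphi_p(\theta)=(-4)^\nu\sin^{2\nu}(\theta/2)
\bigl(1-\sin^{2\mu}(\theta/2)\bigr)^p.
\]
Let $p\ge1$ and $\rho=p^{1/(2\mu)}$. For $l\le4$ and $\abs\theta\le\pi$, the
product rule gives
$\abs{\varphi_p^{(l)}(\theta)}\lesssim p^{-\sigma}\rho^le^{-c(\rho\theta)^{2\mu}}$
with some $c>0$. Also $\abs{\varphi_p(1/\rho)}\gtrsim p^{-\sigma}$. Integration
by parts therefore yields
\begin{equation}\label{eq:kernel}
\abs{\kappa_p(h)}\lesssim p^{-\sigma}\rho^{-1}(1+\abs h/\rho)^{-4},\qquad
\sum_h\abs{\kappa_p(h)}\asymp p^{-\sigma}.
\end{equation}

In either direction, the $j$th slice sum of $G$ is
$\sum_p\abs{\kappa_p(j-n_p)}$. Only indices with $2n_p\ge j$ contribute. Those
with $p\le2j$ have $p\asymp j$, and give $O(j^{-\sigma})$ in total by
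\eqref{eq:kernel}. For $p>2j$ we have $n_p-j\ge p/2$ and $\rho\le\sqrt p$, so
each term is $O(p^{-\sigma-2})$. Thus $d(N)\lesssim N^{-\sigma}$, and the output
is attractive.

For large $p$, the coefficients with $\abs h\le p/2$ carry at least half of the
sum in \eqref{eq:kernel}. Summing over $2N\le p\le3N$, we find that
$\sum\abs{G_\beta}\gtrsim N^{1-\sigma}$ on a square $[N,rN]^2$ with $r$ fixed.
Since $G_\beta$ is an entry of $c_{(\beta,0)}$, equations \eqref{eq:rec} and
\eqref{eq:ds} bound this sum by $O(N\,d(N))$. Hence $d(N)\asymp N^{-\sigma}$.
The same estimates hold after deleting $w$ and the third direction.

Finally, the term $k=3$ of \eqref{eq:gain} gives
\[
g(N,N,1)\ge\sum_{\beta_1,\beta_2<N}\abs{G_\beta}
\ge\sum_{2n_p<N}\sum_h\abs{\kappa_p(h)}\gtrsim\sum_{j=1}^Nj^{-\sigma}.
\]
The reverse inequality is the upper bound already proved in
Theorem~\ref{thm:growth}, with $b=0$.
\end{ex}

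\section{Conclusion}
For bounded data on the coordinate faces, Pringsheim attractivity of an output
guarantees its Lyapunov stability when there are at most two directions or at
most two states, and for no other size of system. In all dimensions an
attractive output has an exponential or an exact power-logarithmic worst-case
rate, and this rate limits its growth near the boundary. Our argument does not
compute $\sigma$ and $b$ from the matrices, and we have not determined which
values of $b$ occur. Both questions are left open here.

\end{document}
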